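\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\Nr}{N_{\mathrm{rad}}}
\newcommand{\No}{N_{\mathrm{opt}}}
\newcommand{\Nc}{N_{\mathrm{conv}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\adj}{adj}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{On the Number of Boxes in the $\alpha$BB Method\\ with Optimal Gerschgorin Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask into how many pieces a box in $\R^n$ must be cut so that every function obeying the Hessian bounds of the scaled Gerschgorin $\alpha$BB method has a convex underestimator with error at most $\eps$ on each piece. We prove that a uniform grid with one suitable scaling vector is optimal, up to the factor $(1+\sqrt n)^n$, among all coverings by convex sets and all underestimators. The key step shows that a convexifying matrix $P$ can be made diagonal without raising its rank or changing $\det(I_n+P)$. We also find the exact order of growth. For generic bounds it is $\eps^{-k/2}$, where $k$ is the least possible number of nonzero parameters $\alpha_i$, and the worst case stays the same when the pieces may depend on the function. The customary scaling by the box radius gives the order $\eps^{-\min\{k,n/2\}}$. Optimizing the scaling vector can therefore reduce the number of boxes to its square root, and no other shape of the pieces improves the order further.
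\end{abstract}

\section{Introduction}

Deterministic global optimization handles a nonconvex function by cutting its domain into pieces and replacing the function on each piece by a convex underestimator. Both the underestimators and the pieces have to be designed. A basic measure of a design is the number of pieces it needs to reach a given accuracy.

In the $\alpha$BB method \cite{ADFN,MF} the pieces are boxes. A twice continuously differentiable function $f$ is underestimated on a box $\bx=[\underline{x},\overline{x}]\subset\R^n$ by
$$
g(x)=f(x)-\sum_{i=1}^n\alpha_i(\overline{x}_i-x_i)(x_i-\underline{x}_i).
$$
The usual source of the parameters is the scaled Gerschgorin inclusion. From an interval enclosure of the Hessian it uses only a symmetric matrix $H$, with nonpositive off-diagonal entries, such that
\begin{align}\label{class}
\frac{\partial^2f}{\partial x_i^2}(x)\geq h_{ii},\qquad
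\left|\frac{\partial^2f}{\partial x_i\partial x_j}(x)\right|\leq -h_{ij}\quad(i\neq j),\qquad \forall x\in\bx.
\end{align}
For any scaling vector $d>0$, the values
$$
\alpha_i(d):=\max\left\{0,\,-\tfrac12(Hd)_i/d_i\right\},\quad i=1,\dots,n,
$$
make $H+2\diag(\alpha(d))$ positive semidefinite and $g$ convex. If $r=\frac12(\overline{x}-\underline{x})$ is the radius of the box, then the maximum separation distance between $f$ and $g$ is
\begin{align}\label{sep}
\sum_{i=1}^n\alpha_i(d)r_i^2.
\end{align}
The customary choice is $d=r$. Hlad\'{\i}k \cite{Hla} proved that it minimizes \eqref{sep} when $Hr\leq0$, and gave two methods that improve it otherwise. Further ways of tightening the parameters on a given box appear in \cite{NA,SW}. Other authors leave the coordinate directions: non-diagonal quadratic perturbations are used in \cite{SWMF}, and simplices replace boxes in \cite{ZK}.

Less is known about the number of pieces. Cubes give the classical bound $O(\eps^{-n/2})$ for accuracy $\eps$; see \cite{MF}. The requirement that \eqref{sep} be at most $\eps$ on the remaining boxes is the stopping rule of piecewise convexification \cite{ZTY}. Reduced space methods \cite{EP} exploit structure to branch on only some of the variables. For a single quadratic function with $\nu$ negative eigenvalues, cutting along the eigenvectors needs only $O(\eps^{-\nu/2})$ pieces \cite{Vav}, which can be far fewer than boxes allow.

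In this paper, we ask how many boxes the optimal scaling vector saves, and whether oblique pieces or better underestimators could save more. Proposition~\ref{propMain} answers the second question: for the information \eqref{class}, nothing beats optimally scaled $\alpha$BB on a grid by more than a factor depending only on $n$. Propositions~\ref{propOrder} and~\ref{propRad} answer the first by giving exact orders of growth. Proposition~\ref{propAdapt} shows that, for generic $H$, even full knowledge of $f$ does not improve the worst-case order. We are not aware of earlier lower bounds for the class \eqref{class} that allow arbitrary convex pieces. The main tools are the interlacing method of Marcus, Spielman and Srivastava \cite{MSS} and the mixed determinants studied by Borcea and Br\"and\'en \cite{BB}.

\section{Counting the pieces}

In this section, we fix a box $\bx\subset\R^n$ with positive radius, $n\geq2$, and a symmetric matrix $H$ with nonpositive off-diagonal entries. Let $\F$ be the set of $C^2$ functions satisfying \eqref{class}. A compact convex set $C\subseteq\bx$ is an \emph{$\eps$-cell for $f$} if some convex function $g$ on $C$ satisfies $f-\eps\leq g\leq f$. We consider the least number of sets needed to cover $\bx$ under four rules:
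\begin{itemize}
\item $\Nr(\eps)$: sub-boxes on which \eqref{sep} is at most $\eps$, with $d$ equal to the radius of the sub-box;
\item $\No(\eps)$: sub-boxes on which \eqref{sep} is at most $\eps$ for some $d>0$, chosen freely on each sub-box;
\item $\Nc(\eps)$: sets that are $\eps$-cells for every $f\in\F$;
\item $N_f(\eps)$: $\eps$-cells for one given $f\in\F$.
\end{itemize}
Thus
$$
N_f(\eps)\leq\Nc(\eps)\leq\No(\eps)\leq\Nr(\eps).
$$
These numbers measure relaxations that are accurate on all of $\bx$, so fathoming is not taken into account. In $\Nr$ and $\No$ the same matrix $H$ is used on all sub-boxes. Shifting and rescaling the variables, with the corresponding change of $H$ and $d$, preserves all four numbers. We therefore assume $\bx=[-1,1]^n$.

We write $I_n$ for the identity matrix, $A_{IJ}$ for the submatrix with rows $I$ and columns $J$, and $A_I:=A_{II}$. The empty matrix is positive semidefinite and has determinant $1$. The norm $\|\cdot\|$ is Euclidean or spectral, $A\succeq0$ means positive semidefiniteness, and $|v|$ is taken entrywise. Let $\Sg$ be the set of diagonal matrices with diagonal entries $\pm1$. The signs of the entries of $H$ give
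\begin{align}\label{signs}
\min_{S\in\Sg}v^TSHSv=|v|^TH|v|,\quad\forall v\in\R^n.
\end{align}

\subsection*{Diagonalization of a perturbation}

The functions $\frac12x^TSHSx$, $S\in\Sg$, belong to $\F$. Hence, if adding $\frac12x^TPx$ makes every $f\in\F$ convex, then
\begin{align}\label{robust}
H+SPS\succeq0,\quad\forall S\in\Sg.
\end{align}
Averaging over $S$ shows that the diagonal part of $P$ satisfies \eqref{robust} as well. This is of no use for counting pieces, because the diagonal part can have a much larger rank and determinant. We need a different diagonal matrix.

For a real symmetric matrix $P$, consider the monic polynomial
$$
\chi_P(t):=\sum_{I\subseteq\{1,\dots,n\}}\det P_I\,\det(tI_n+H)_{I^c}.
$$
It is a mixed determinant, and the following facts about it are known \cite{BB,LR}. We include the short proof.

\begin{proposition}\label{propChi}
The polynomial $\chi_P$ has only real roots, and
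\begin{align}\label{avg}
\chi_P(t)=2^{-n}\sum_{S\in\Sg}\det(tI_n+H+SPS).
\end{align}
\end{proposition}

\begin{proof}
For square matrices $A,B$ and $S=\diag(s)$, the Laplace expansion gives
$$
\det(A+SBS)=\sum_{|I|=|J|}\pm\prod_{i\in I}s_i\prod_{j\in J}s_j\,\det B_{IJ}\,\det A_{I^cJ^c},
$$
with the plus sign when $I=J$. The terms with $I\neq J$ average to zero over $\Sg$. So the average of $\det(A+SBS)$ is $\sum_I\det B_I\det A_{I^c}$, which proves \eqref{avg}.

Let $Z=\diag(z)$. The polynomial $\det(Z+H)\det(Z+P)$ does not vanish when all $z_i$ have positive imaginary parts. By the Gauss--Lucas theorem, every partial derivative that is not identically zero inherits this property \cite[Proposition~2.8]{LR}. The product rule and the averaging identity yield
\begin{align*}
\frac{\partial^n}{\partial z_1\cdots\partial z_n}\bigl(\det(Z+H)\det(Z+P)\bigr)
&=\sum_I\det(Z+P)_I\det(Z+H)_{I^c}\\
&=2^{-n}\sum_{S\in\Sg}\det(2Z+H+SPS).
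\end{align*}
At $z_1=\dots=z_n=t/2$ this equals $\chi_P(t)$. So the real polynomial $\chi_P$ has no root in the open upper half-plane, and all its roots are real.
\end{proof}

We also use the following interlacing principle \cite[Lemmas~4.2 and~4.5]{MSS}. Let $\pi_0,\pi_1$ be monic real polynomials of equal degree, all of whose convex combinations have only real roots. If one of these combinations has no positive root, then $\pi_0$ or $\pi_1$ has no positive root.

The next result holds for every real symmetric $H$, whatever the signs of its entries.

\begin{proposition}\label{propDiag}
Let $P\succeq0$ satisfy \eqref{robust}. Then there is a diagonal matrix $D\succeq0$ such that
$$
H+D\succeq0,\qquad \rank D\leq\rank P,\qquad \det(I_n+D)=\det(I_n+P).
$$
\end{proposition}

\begin{proof}
Call a matrix $P\succeq0$ \emph{good} if $\chi_P$ has no positive root. The given matrix is good, since all terms of \eqref{avg} are positive for $t>0$. For a diagonal matrix $D$ we have $\chi_D(t)=\det(tI_n+H+D)$, so a good diagonal matrix satisfies $H+D\succeq0$.

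It therefore suffices to clear the off-diagonal entries of one row and column of a good matrix, keeping it good, keeping $\det(I_n+P)$, not raising the rank, and not spoiling the rows already cleared. After renumbering, let
$$
P=\begin{pmatrix}a&b^T\\ b&M\end{pmatrix},\qquad b\neq0.
$$
Since $P\succeq0$, we have $a>0$ and $M-bb^T/a\succeq0$, and $b$ lies in the range of $M$. Put
$$
\beta:=b^T(I_{n-1}+M)^{-1}b,\qquad \tau:=\frac{\beta}{a-\beta}.
$$
The matrix $I_{n-1}+M-bb^T/a$ is positive definite and has determinant $(1-\beta/a)\det(I_{n-1}+M)$. Hence $0<\beta<a$ and $\tau>0$. Our two candidates are
$$
P_0:=\begin{pmatrix}0&0\\0&M+bb^T/\tau\end{pmatrix},\qquad
P_1:=\begin{pmatrix}a+\tau&0\\0&M-bb^T/a\end{pmatrix}.
$$
Both are positive semidefinite, with $\rank P_0=\rank M\leq\rank P$ and $\rank P_1=\rank P$. If row $j$ was already cleared, then $b_j=0$, and the row stays cleared. Moreover,
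$$
1+\frac{\beta}{\tau}=1+a-\beta=(1+a+\tau)\left(1-\frac{\beta}{a}\right).
$$
Multiplying by $\det(I_{n-1}+M)$ gives $\det(I_n+P_0)=\det(I_n+P)=\det(I_n+P_1)$.

It remains to show that one of the candidates is good. For $u,s\in\R$ and $c\geq0$, define the real symmetric matrix
$$
P(u,s,c):=\begin{pmatrix}u&\sqrt c\,b^T\\ \sqrt c\,b&M-s\,bb^T\end{pmatrix}.
$$
For $I\subseteq\{2,\dots,n\}$, put $\ell_I:=b_I^T\adj(M_I)b_I$, with $\ell_\emptyset:=0$. The principal minors of $P(u,s,c)$ indexed by $I$ and by $I\cup\{1\}$ are, respectively,
$$
\det M_I-s\,\ell_I\qquad\text{and}\qquad u\det M_I-(us+c)\,\ell_I.
$$
So $\chi_{P(u,s,c)}$ is an affine function of the triple $(u,\,s,\,us+c)$. The triples of $P_0$ and $P_1$ are $(0,\,-1/\tau,\,0)$ and $(a+\tau,\,1/a,\,(a+\tau)/a)$. For $q\in[0,1]$ we thus have
$$
(1-q)\chi_{P_0}+q\chi_{P_1}=\chi_{P(u,s,c)},
$$
where
$$
u=q(a+\tau),\qquad s=\frac qa-\frac{1-q}{\tau},\qquad
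c=u(1-q)\left(\frac1a+\frac1\tau\right)\geq0.
$$
By Proposition~\ref{propChi}, all these combinations have only real roots. For $q=a/(a+\tau)$ we get $(u,s,c)=(a,0,1)$, and the combination is $\chi_P$. It has no positive root, so $P_0$ or $P_1$ is good by the interlacing principle.
\end{proof}

The rank assertion alone can also be obtained from known results on selecting principal submatrices under strongly Rayleigh measures; see \cite{AO} and \cite[Theorem~2.12]{LR}. The new ingredient is the splitting into $P_0$ and $P_1$, which preserves the determinant and so controls volumes. Proposition~\ref{propDiag} is close in spirit to the spectral containment problem of \cite{BKSSS}, where all eigenvalues are to be preserved.

\subsection*{Optimality of boxes}

We show that both $\Nc$ and $\No$ are governed by
\begin{align}\label{mu}
\mu_H(\eps):=\min\left\{\det(I_n+D/\omega)^{1/2};\ D\succeq0\text{ diagonal},\ H+D\succeq0\right\},
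\qquad\omega:=\frac{2\eps}{\sqrt n}.
\end{align}
The minimum exists because the feasible set is nonempty and closed, and the objective is coercive on it.

We use Ball's volume ratio theorem \cite{Ball}: if the Euclidean unit ball is the ellipsoid of largest volume inside an origin-symmetric convex body in $\R^n$, then the body has volume at most $2^n$.

\begin{proposition}\label{propVol}
Let $C\subseteq\bx$ be a compact convex set such that
\begin{align}\label{chords}
|v|^TH|v|\geq-2\eps,\quad\forall v\in K:=\tfrac12(C-C).
\end{align}
Then $\vol C\leq 2^n(1+\sqrt n)^{n/2}/\mu_H(\eps)$.
\end{proposition}

\begin{proof}
We may assume $\vol C>0$. Then $K$ is an origin-symmetric convex body contained in $[-1,1]^n$. Let $E=\{v;\ v^TQv\leq1\}$ be the ellipsoid of largest volume inside $K$. The Brunn--Minkowski inequality and Ball's theorem, applied to $Q^{1/2}K$, give
\begin{align}\label{ball}
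\vol C\leq\vol K\leq2^n(\det Q)^{-1/2}.
\end{align}
Also $(Q^{-1})_{ii}=\max_{v\in E}v_i^2\leq1$ for every $i$.

Put $P:=2\eps Q$. If $v^TQv=1$ and $S\in\Sg$, then \eqref{signs} and \eqref{chords} give
$$
v^T(SHS+P)v\geq|v|^TH|v|+2\eps\geq0.
$$
So $P$ satisfies \eqref{robust}. Apply Proposition~\ref{propDiag} to $H/\omega$ and $P/\omega=\sqrt n\,Q$. We obtain
$$
\mu_H(\eps)^2\leq\det(I_n+\sqrt n\,Q)=\det Q\,\det(Q^{-1}+\sqrt n\,I_n)\leq(1+\sqrt n)^n\det Q,
$$
where the last step is Hadamard's inequality. Together with \eqref{ball}, this proves the claim.
\end{proof}

We recall a consequence of the Perron--Frobenius theorem. If $B\succeq0$ has nonpositive off-diagonal entries, then
\begin{align}\label{perron}
Bd\geq0\quad\text{for some }d>0.
\end{align}
Indeed, on each irreducible diagonal block of $B$ one takes a positive eigenvector for the least eigenvalue.

Now we can prove the main result. Its constants do not depend on $H$ or $\eps$.

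\begin{proposition}\label{propMain}
For every $\eps>0$,
$$
(1+\sqrt n)^{-n/2}\mu_H(\eps)\leq\Nc(\eps)\leq\No(\eps)\leq(1+\sqrt n)^{n/2}\mu_H(\eps).
$$
In particular, $\No(\eps)\leq(1+\sqrt n)^n\Nc(\eps)$. The upper bound is achieved by a grid of congruent boxes with one common scaling vector.
\end{proposition}

\begin{proof}
If $C$ is an $\eps$-cell for $f$, then convexity of the underestimator gives
\begin{align}\label{mid}
f\left(\frac{x+y}2\right)-\frac{f(x)+f(y)}2\leq\eps,\quad\forall x,y\in C.
\end{align}
For $f(x)=\frac12x^TSHSx$ and $v=\frac12(x-y)$, the left-hand side is $-\frac12v^TSHSv$. By \eqref{signs}, a set that is an $\eps$-cell for all $f\in\F$ satisfies \eqref{chords}. Since $\vol\bx=2^n$, the lower bound follows from Proposition~\ref{propVol}.

For the upper bound, let $D$ attain the minimum in \eqref{mu}. By \eqref{perron}, there is $d>0$ with $(H+D)d\geq0$, and hence $\alpha_i(d)\leq\frac12D_{ii}$. Put $t_i:=\sqrt{nD_{ii}/(2\eps)}$, and divide the $i$th edge of $\bx$ into $m_i:=\lfloor t_i\rfloor+1$ equal parts. On each box of this grid, \eqref{sep} is at most
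$$
\sum_{i=1}^n\frac{D_{ii}}{2m_i^2}=\frac\eps n\sum_{i=1}^n\frac{t_i^2}{m_i^2}\leq\eps.
$$
By the Cauchy--Schwarz inequality,
$$
m_i^2\leq(1+t_i)^2\leq(1+\sqrt n)\left(1+\frac{t_i^2}{\sqrt n}\right)=(1+\sqrt n)\left(1+\frac{D_{ii}}\omega\right).
$$
Taking the product over $i$ bounds the number of boxes as stated.
\end{proof}

Some factor exponential in $n$ is unavoidable. For $H=-I_n$, the intersection of $\bx$ with a ball of radius $\sqrt{2\eps}$ is an $\eps$-cell for every $f\in\F$, whereas an admissible box must fit inside such a ball. Balls cover space with density $O(n\log n)$ \cite{Rog}. Comparing volumes gives $\No(\eps)/\Nc(\eps)\geq(\pi e/2)^{n/2-o(n)}$ for small $\eps$.

\subsection*{Order of growth}

From now on $\eps\to0$, and the constants hidden in $O$, $\Omega$ and $\Theta$ may depend on $H$. For an index set $I$ with $H_I\succeq0$, let $J(I)$ consist of those $j\notin I$ for which the column $H_{Ij}$ is not in the range of $H_I$. In particular, $J(\emptyset)=\emptyset$. Define
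$$
k=k(H):=\min_{H_I\succeq0}\bigl(n-|I|\bigr),\qquad
\kappa=\kappa(H):=\frac12\min_{H_I\succeq0}\bigl(n-|I|+|J(I)|\bigr).
$$
Then $k/2\leq\kappa\leq\min\{k,n/2\}$. We also fix $\gamma>0$ so small that
\begin{align}\label{gap}
(H+\gamma I_n)_I\succeq0\quad\text{implies}\quad H_I\succeq0.
\end{align}
This is possible because there are finitely many sets $I$.

\begin{proposition}\label{propOrder}
Each of $\mu_H(\eps)$, $\Nc(\eps)$ and $\No(\eps)$ is $\Theta(\eps^{-\kappa})$.
\end{proposition}

\begin{proof}
By Proposition~\ref{propMain}, it is enough to treat $\mu_H$.

For the upper bound, let $I$ attain $\kappa$, put $J:=J(I)$, and let $L$ be the set of the remaining indices. Then $H_{IL}=H_IY$ for some matrix $Y$, and
$$
\begin{pmatrix}H_I&H_{IL}\\H_{LI}&Y^TH_IY\end{pmatrix}\succeq0.
$$
So $H_{I\cup L}$ becomes positive semidefinite when a suitable constant $c\geq0$ is added to its diagonal entries in $L$. Put
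$$
D_{ii}:=\begin{cases}\eps,&i\in I,\\ c+\eps,&i\in L,\\ \|H\|+\|H\|^2/\eps,&i\in J.\end{cases}
$$
All eigenvalues of the block $(H+D)_{I\cup L}$ are at least $\eps$. Its Schur complement in $H+D$ is therefore positive semidefinite, and $H+D\succeq0$. Hence $\mu_H(\eps)^2=O(\eps^{-|L|-2|J|})=O(\eps^{-2\kappa})$.

For the lower bound, recall that the range of $H_I$ is the orthogonal complement of its kernel. So there is $c_0>0$ with the following property: whenever $H_I\succeq0$ and $j\in J(I)$, some unit vector $u\in\ker H_I$ has $(u^TH_{Ij})^2\geq c_0$. Choose $s_0\in(0,\gamma]$ with $s_0^2+s_0\|H\|<c_0$.

Let $D$ be feasible in \eqref{mu}, and let $\nu(t)$ be the number of indices with $D_{ii}>t$. For $s\in(0,s_0]$, consider $I:=\{i;\ D_{ii}\leq s\}$. Then $\nu(s)=n-|I|$, and $H_I\succeq0$ by \eqref{gap}. Take $j\in J(I)$ and $u$ as above. The Cauchy--Schwarz inequality for the form $H+D$ gives
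$$
c_0\leq(u^TH_{Ij})^2\leq(u^TD_Iu)(h_{jj}+D_{jj})\leq s(\|H\|+D_{jj}).
$$
Thus $D_{jj}>s_0^2/s$, and so
$$
\nu(s)+\nu(s_0^2/s)\geq n-|I|+|J(I)|\geq2\kappa.
$$
For $\omega<s_0$, substituting $t=s_0^2/s$ on the interval $[s_0,s_0^2/\omega]$ yields
$$
\log\det(I_n+D/\omega)\geq\int_\omega^\infty\nu(t)\frac{dt}t
\geq\int_\omega^{s_0}\bigl(\nu(s)+\nu(s_0^2/s)\bigr)\frac{ds}s
\geq2\kappa\log\frac{s_0}\omega.
$$
Therefore $\mu_H(\eps)\geq(s_0/\omega)^\kappa=\Omega(\eps^{-\kappa})$.
\end{proof}

If no principal minor of $H$ vanishes, then all sets $J(I)$ are empty and $\kappa=k/2$. In this case $k$ is the least number of nonzero entries of $\alpha(d)$ over all $d>0$, that is, the least size of the set $I^*(d)$ of \cite{Hla}. Indeed, $\alpha(d)_I=0$ implies $H_I\succeq0$. Conversely, if $H_I$ is positive definite, then $H+D\succeq0$ for a diagonal $D$ vanishing on $I$, and \eqref{perron} provides $d$ with $\alpha(d)_I=0$.

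\begin{example}
Let $A$ be the adjacency matrix of a graph. For $H=-A$, the condition $H_I\succeq0$ says that $I$ is independent, and $J(I)$ is the neighborhood of $I$. By half-integrality of the vertex cover relaxation \cite{NT}, $\kappa$ is the fractional vertex cover number. For $H=I_n-2A$, the admissible sets $I$ are the same, but $J(I)$ is empty. So $2\kappa$ is the vertex cover number, and computing $\kappa$ is NP-hard.
\end{example}

\subsection*{Scaling by the radius}

Next we determine how much the choice $d=r$ loses.

\begin{proposition}\label{propRad}
We have $\Nr(\eps)=O(\eps^{-\min\{k,n/2\}})$, and hence $\Nr(\eps)=O(\No(\eps)^2)$. If all off-diagonal entries of $H$ are nonzero, then $\Nr(\eps)=\Theta(\eps^{-\min\{k,n/2\}})$.
\end{proposition}

\begin{proof}
For $d=r$, the distance \eqref{sep} equals
\begin{align}\label{sepRad}
\frac12\sum_{i=1}^nr_i\max\{0,-(Hr)_i\}.
\end{align}
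If $0<r_i\leq1$ for all $i$, then $\prod_i\lceil1/r_i\rceil$ sub-boxes of radius $r$ cover $\bx$. Taking all $r_i$ equal to a small multiple of $\sqrt\eps$ gives $\Nr(\eps)=O(\eps^{-n/2})$.

Now let $H_I\succeq0$ and $|I|=n-k$. By \eqref{perron}, we can fix $r_I$ with entries in $(0,1]$ and $H_Ir_I\geq0$. Put $r_j:=\rho\leq1$ for $j\notin I$. Every term of \eqref{sepRad} is then $O(\rho)$. Taking for $\rho$ a small multiple of $\eps$ gives $\Nr(\eps)=O(\eps^{-k})$. The comparison with $\No$ follows from $k\leq2\kappa$.

For the lower bound, put $b:=\min_{i\neq j}|h_{ij}|>0$ and $\theta:=b/(2\|H\|)\leq\frac12$. Consider a sub-box for which \eqref{sepRad} is at most $\eps$. Let $R:=\max_ir_i$ and $I:=\{i;\ r_i\geq\theta R\}$. If $(\theta R)^2\leq2\eps/\gamma$, then the volume of the sub-box is $O(\eps^{n/2})$.

Otherwise, $2\alpha_i(r)\leq2\eps/r_i^2\leq\gamma$ for $i\in I$. Since $H+2\diag(\alpha(r))\succeq0$, condition \eqref{gap} gives $H_I\succeq0$. So at least $k$ indices lie outside $I$. Each of them satisfies
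$$
-(Hr)_i\geq bR-\|H\|\theta R=\tfrac12bR,
$$
whence $r_i\leq4\eps/(bR)$. The volume is therefore $O(\eps^kR^{n-2k})$. As $R=\Omega(\sqrt\eps)$ and $R\leq1$, this is $O(\eps^{\min\{k,n/2\}})$. The lower bound follows by comparing volumes.
\end{proof}

For generic $H$ with $k\leq n/2$, we conclude that $\No(\eps)=\Theta\bigl(\sqrt{\Nr(\eps)}\bigr)$.

\begin{example}
The first example in \cite{Hla} has the domain $[1,2]^2$ and
$$
H=\begin{pmatrix}200&-20\\-20&-4\end{pmatrix},
$$
so $k=1$. The improved vector $d=(0.1,1)^T$ found there gives $\alpha=(0,3)^T$, which lowers the separation distance on the initial box by a factor of four. The effect on the number of boxes is much larger. With this $d$ we never need to split $x_1$, and $\lceil\sqrt{3/(4\eps)}\rceil$ strips suffice. With $d=r$, the distance is at least $10r_1r_2$, so each sub-box has area at most $0.4\,\eps$. For $\eps=10^{-4}$ we get $\No\leq87$ and $\Nr\geq25\,000$.
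\end{example}

\subsection*{Pieces adapted to the function}

The covering in $\Nc$ must serve all functions of $\F$ at once. The following example suggests that a covering designed for the particular function might be far smaller.

\begin{example}\label{exQuad}
Let $n=2m\geq6$, $h_{ii}=m-\frac12$, and $h_{ij}=-1$ for $i\neq j$. The eigenvalues of a nonempty $H_I$ are $m+\frac12-|I|$ and, if $|I|>1$, also $m+\frac12$. So no principal minor vanishes, $k=m$, and
$$
\Nr(\eps)=\Theta(\eps^{-n/2}),\qquad \No(\eps)=\Theta(\eps^{-n/4}).
$$
Now let $f\in\F$ be quadratic. The off-diagonal part of its Hessian has squared Frobenius norm at most $n(n-1)$. Hence at most $4n/(n-1)<5$ eigenvalues of this part lie below $-(n-1)/2$, and the Hessian has at most four negative eigenvalues. Cutting along their eigenvectors gives $N_f(\eps)=O(\eps^{-2})$, however large $n$ is.
\end{example}

Nevertheless, one nonquadratic function can contain all the obstructions. We build it from oscillations on widely separated scales, an idea familiar from laminates in the calculus of variations.

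\begin{proposition}\label{propAdapt}
We have $\max_{f\in\F}N_f(\eps)=\Omega(\eps^{-k/2})$. If no principal minor of $H$ vanishes, then $\max_{f\in\F}N_f(\eps)=\Theta(\No(\eps))$.
\end{proposition}

\begin{proof}
The second statement follows from the first and Proposition~\ref{propOrder}. For the first, we may assume $H\neq0$. Choose $\theta\in(0,1]$ with $4\theta\sqrt n\,\|H\|\leq\gamma/2$, and put $p_i:=(3/\theta)^{n-i}$ for $i=0,\dots,n$.

For $i\geq1$, let $\sigma_i(t)$ be the distance from $t$ to $2p_i\mathbb Z$. Its slope alternates between $1$ and $-1$ at the multiples of $p_i$, and $0\leq\sigma_i\leq p_1$. Let $\psi_i$ be a convex piecewise linear function whose breakpoints are the multiples of $p_i$, with the slope increasing by $2p_1\sum_{j\neq i}|h_{ij}|$ at each of them. Define
$$
F(x):=\sum_{i<j}h_{ij}\sigma_i(x_i)\sigma_j(x_j)+\sum_{i=1}^n\left(\tfrac12h_{ii}x_i^2+\psi_i(x_i)\right).
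$$
As a function of $x_i$ alone, $F(x)-\frac12h_{ii}x_i^2$ is piecewise linear with nonnegative slope jumps, hence convex. The mixed derivatives of $F$ are $h_{ij}\sigma_i'\sigma_j'$. So $F$ satisfies the inequalities \eqref{class} on $\R^n$ in the sense of distributions.

Call the left-hand side of \eqref{mid} the \emph{defect} of $f$ on the segment $[x,y]$. We claim that if $v$ is a unit vector with $|v|^TH|v|\leq-\gamma$, then every segment of direction $v$ and length $p_0$ contains a subsegment on which the defect of $F$ is at least
$$
\eta:=\frac{\gamma}{16(n+1)^2}.
$$
Parametrize the segment as $x+tv$, and call an index $i$ \emph{large} if $|v_i|\geq\theta$. For a large $i$, the value $\sigma_i'(x_i+tv_i)$ alternates on consecutive $t$-intervals of length $p_i/|v_i|\in[p_i,p_i/\theta]$. Any $t$-interval of length $p_{i-1}=3p_i/\theta$ contains two consecutive ones. Hence it contains an open interval of length $p_i$ on which $\sigma_i'(x_i+tv_i)$ equals the sign of $v_i$.

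We pass to such subintervals for $i=1,\dots,n$ in turn, taking any subinterval of length $p_i$ when $i$ is not large. This ends with an open interval of length $p_n=1$. On it, each nonconstant coordinate $x_i+tv_i$ meets at most one multiple of $p_i$. So there is a subinterval of length $1/(n+1)$ on which all $\sigma_i(x_i+tv_i)$ and $\psi_i(x_i+tv_i)$ are affine in $t$.

Let $y_i$ be the slope of $t\mapsto\sigma_i(x_i+tv_i)$ on this subinterval. Then $|y|=|v|$, and $y_i=|v_i|$ for all large $i$. Thus $\|y-|v|\|\leq2\theta\sqrt n$, and
$$
\frac{d^2}{dt^2}F(x+tv)=y^THy\leq|v|^TH|v|+4\theta\sqrt n\,\|H\|\leq-\frac\gamma2.
$$
The defect on this subsegment is at least $\frac\gamma2\cdot\frac18(n+1)^{-2}=\eta$, as claimed.

Given $\eps$, put $\delta:=\sqrt{4\eps/\eta}$ and $f_0(x):=\delta^2F(x/\delta)$. Convolve $f_0$ with a smooth probability density whose support is so small that the result $f$ satisfies $|f-f_0|\leq\eps$ on $\bx$. Both operations preserve \eqref{class}, so $f\in\F$.

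Let $C$ be an $\eps$-cell for $f$. By \eqref{mid}, the defect of $f_0$ on any segment in $C$ is at most $3\eps<\delta^2\eta$. Take $v\in\frac12(C-C)$, so that $C$ contains a segment parallel to $v$ of length $2\|v\|$. If $2\|v\|\geq p_0\delta$, then the claim forces $|v|^TH|v|>-\gamma\|v\|^2$. Otherwise, $|v|^TH|v|\geq-\frac14\|H\|p_0^2\delta^2$. In both cases,
$$
|v|^TH'|v|\geq-2c\eps,\qquad\text{where}\quad H':=H+\gamma I_n,\quad c:=\frac{\|H\|p_0^2}{2\eta}.
$$
The constant $c$ does not depend on $\eps$. Propositions~\ref{propVol} and~\ref{propOrder}, applied to $H'$, give
$$
N_f(\eps)\geq(1+\sqrt n)^{-n/2}\mu_{H'}(c\eps)=\Omega(\eps^{-\kappa(H')}).
$$
Finally, $\kappa(H')\geq k(H')/2$, and $k(H')=k$ by \eqref{gap}.
\end{proof}

Notice that this bound applies to methods that recompute the Hessian enclosure on every piece, and even to those that use exact convex envelopes. As is usual in worst-case bounds, the hard function depends on $\eps$.

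\section{Conclusion}

We determined the number of convex pieces needed to underestimate, within $\eps$, the functions described by the Gerschgorin data $H$. Up to a factor depending only on the dimension, the optimum is attained by the classical $\alpha$BB underestimator on a grid, provided that the scaling vector is optimized. The choice of this vector affects the exponent: for generic $H$ it is $k/2$ with optimal scaling and $\min\{k,n/2\}$ with scaling by the radius. For such $H$, non-diagonal perturbations and oblique cuts can improve the worst-case order only on classes narrower than \eqref{class}, such as the quadratic functions of Example~\ref{exQuad}.

Three questions remain open. We do not know whether the factor $(1+\sqrt n)^n$ in Proposition~\ref{propMain} can be reduced to $c^n$, or whether $D$ in Proposition~\ref{propDiag} can be given the same eigenvalues as $P$. When $H$ has a vanishing principal minor, we have located the order of $\max_fN_f(\eps)$ only between $\eps^{-k/2}$ and $\eps^{-\kappa}$.

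\end{document}
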